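# Survival probability in Rosenzweig–Porter ensembles with broadly distributed hopping: exact solution and types of mini-bands

Claude

*Autonomous unpublished manuscript*

## Abstract

We study real Rosenzweig–Porter matrices whose hopping elements are i.i.d. with a symmetric, $N$-dependent law. The law must single out one mini-band width $\Gamma=N^{D-1+o(1)}$, $0<D<1$, in the sense of a convergence condition and a tail condition. This covers Gaussian, Lévy, log-normal and sparse hopping in explicit parameter ranges. We prove that, on the time scale $1/\Gamma$, the quantum survival probability converges to an energy average of the total-lifetime density of an explicit classical branching process. The limits are parametrized by one measure. At fixed energy we determine the decay of their tail integrals, which is never slower than $e^{-c\sqrt t}$. For a tail index $1<\mu<2$ the decay is a stretched exponential with exponent $\mu/2$ and an explicit constant. We also prove that the bulk eigenstates have fractal dimensions $D_q=D$ for all $q>1$, and that the time-averaged survival probability in the bulk saturates at order $1/(N\Gamma)$.

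## 1. Introduction

The Rosenzweig–Porter (RP) ensemble is a random diagonal matrix perturbed by weak all-to-all hopping. For Gaussian hopping it has a non-ergodic extended phase, in which an eigenstate occupies $N^D$ sites with $0<D<1$ [1]. De Tomasi, Amini, Bera, Khaymovich and Kravtsov [2] found the dynamical signature of this phase. The local spectrum forms a mini-band of width $\Gamma\sim N^{D-1}$, and the survival probability $R(t)$ decays exponentially at this rate until it reaches $N^{-D}$. They proposed to classify slow dynamics by the type of mini-band, and expected stretched exponentials for types other than the Gaussian one.

Broadly distributed hopping is the natural test, because effective matrix elements in many-body problems have heavy tails. The predictions for Lévy [3,4] and log-normal [5] hopping conflict in two ways.

The first conflict concerns the exponent in $\ln R\propto-t^\kappa$ at tail index $\mu\in(1,2)$. The values $2(\mu-1)/\mu$ [3], $\mu-1$ [6] and $\mu/2$ [7] have all been obtained. The second concerns the eigenstates, which are multifractal according to [3,4,6] and only fractal according to [8].

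The rigorous theory of the extended phase [9–12] requires Gaussian hopping or bounded normalized moments. Delocalization theorems for Lévy matrices [13,14] concern a regime without mini-bands. The closest earlier work is that of Lunkin and Tikhonov [7]. They computed the Laplace transform of $R$ for Lévy hopping by a heuristic cavity method, and inferred $\kappa=\mu/2$ from an approximation and from numerics.

**The ensembles.** Let $H$ be a real symmetric $N\times N$ matrix with independent entries on and above the diagonal. The on-site energies $V_x=H_{xx}$ have a fixed density $\rho$, which is bounded and almost everywhere continuous. The off-diagonal entries are copies of a symmetric random variable $W$, whose law depends on $N$. For a scale $\Gamma=N^{D-1+o(1)}$ with $0<D<1$, put

$$m_N(B)=\frac N\Gamma\,\mathbb E\big[W^2;\ |W|/\Gamma\in B\big].$$

This is the golden-rule sum resolved by the size of the matrix element. We assume throughout that

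$$m_N\to m\neq0\ \text{ vaguely on }[0,\infty),\qquad \lim_{L\to\infty}\limsup_{N\to\infty}\int_{w>L}\frac{\ln w}{w}\,m_N(dw)=0. \tag{A}$$

Call a nonzero, locally finite measure $m$ on $[0,\infty)$ *admissible* if $\int_{w>e}w^{-1}\ln w\,m(dw)<\infty$. Every limit in (A) is admissible.

Let $E_n,\psi_n$ be the eigenvalues and normalized eigenvectors, and let $P_I$ be the spectral projector onto an interval $I$. The survival probability is

$$R(t)=\mathbb E\,\big|\langle1|P_Ie^{-itH}|1\rangle\big|^2 .$$

**The branching process.** Fix an admissible $m$, and let $J_1$ be the Bessel function. An individual with lifetime $\tau<\infty$ has one child for each point $(w,\xi)$ of a Poisson process on $[0,\infty)\times(0,\infty)$ with intensity

$$2\pi\tau\,m(dw)\cdot\frac{2J_1(\xi)^2}{\xi}\,d\xi .$$

The child has lifetime $\xi^2/(4w^2\tau)$, which is infinite if $w=0$. Children with finite lifetime reproduce independently by the same rule. Let $T$ be the sum of all lifetimes in the family, including that of the ancestor. Write $\mathbf P_\tau,\mathbf E_\tau$ when the ancestor has lifetime $\tau$.

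The main results are the following.

- **Theorem 1 (exact solution).** *For every admissible $m$ there is a continuous function $r_m$ with $0\le r_m\le r_m(0)=1$ such that*
$$r_m(t)\,dt=\int_0^\infty d\tau\ \mathbf P_\tau(T\in dt).$$
*Under (A), for every interval $I$ and locally uniformly in $t\ge0$,*
$$R(t/\Gamma)\longrightarrow\int_I\rho(E)\,r_{\rho(E)m}(t)\,dE .$$
*Every admissible $m$ arises from some ensemble, for every $D\in(0,1)$.*

- **Theorem 2 (decay law).** *For admissible $m$ put*
$$\Psi(t)=\int\min\big(t,\sqrt t/w\big)\,m(dw),\qquad \Theta(t)=-\ln\mathbf P_t(T<\infty).$$
*(a) We have $\Theta\asymp\Psi$, and $-\ln\int_t^\infty r_m\asymp\Psi(t)$ as $t\to\infty$.*

  *(b) If $m(\{0\})=0$, then $-\ln\int_t^\infty r_m\sim\Theta(t)$.*

  *(c) If $m(dw)=b\mu w^{1-\mu}dw$ with $b>0$ and $1<\mu<2$, then $-\ln r_m(t)\sim(x_\mu t)^{\mu/2}$. With $\Gamma_{\rm E}$ denoting Euler's function,*
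$$x_\mu^{\,\mu-1}=2\pi b\,\frac{\Gamma_{\rm E}(\mu-1)\,\Gamma_{\rm E}(1-\mu/2)\,\Gamma_{\rm E}(2-2/\mu)}{\Gamma_{\rm E}(\mu/2)^3}.$$

- **Theorem 3 (eigenstates and saturation).** *Assume (A). Let $I$ be a compact interval of positive length, with $\rho$ bounded away from zero on a neighbourhood of $I$. The following hold for large $N$.*

  *(a) For every $a>0$ there is $C$ such that, with probability at least $1-N^{-a}$,*
$$\max_{E_n\in I}\ \max_x|\psi_n(x)|^2\le \frac{C\ln^4N}{N\Gamma}.$$
  *(b) For every fixed $q\ge1$,*
$$\mathbb E\,\frac1N\sum_{E_n\in I}\sum_x|\psi_n(x)|^{2q}\asymp(N\Gamma)^{1-q}.$$
  *(c) Uniformly in $t\ge1/\Gamma$,*
$$\frac1t\int_0^\infty e^{-s/t}R(s)\,ds\asymp\frac1{\Gamma t}+\frac1{\Gamma N}.$$

Here $\asymp$ means equality up to constant factors, and $\sim$ in Theorem 2 means that the ratio tends to one.

The type of a mini-band is therefore described by $m$. By Theorem 2, the tail integral of $r_m$ decays exponentially exactly when $m$ has an atom at zero. It is always at most $e^{-c\sqrt t}$ for large $t$. By Theorem 3, the relation between decay rate and fractal dimension found in [2] holds for every type, including those for which the golden rule fails.

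## 2. Survival probability in terms of level widths

Below, $N$ is large, and the positive constants $c,C$ do not depend on $N$. A matrix *of size* $n\le N$ is an $n\times n$ matrix with the same entry laws as $H$.

Let $z=E+i\eta$ and $G=(H-z)^{-1}$. Let $H'$ be $H$ with site 1 removed, $G'$ its resolvent, and $h=(H_{1y})_{y>1}$. The Schur formula reads

$$G_{11}=\frac1{V_1-z-\Sigma},\qquad \Sigma=\langle h,G'h\rangle .$$

Our main object is the dimensionless level width

$$X=\frac2\Gamma\operatorname{Im}(z+\Sigma)\ \ge\ \omega:=\frac{2\eta}\Gamma .$$

Since $\Sigma$ does not depend on $V_1$,

$$\mathbb E_{V_1}\operatorname{Im}G_{11}\le\pi\|\rho\|_\infty. \tag{1}$$

With the convention $G'_{11}=0$, the Ward identity gives

$$\sum_y|G_{yy}-G'_{yy}|=\frac{\sum_y|G_{1y}|^2}{|G_{11}|}\le\frac1\eta. \tag{2}$$

Assumption (A) implies, for fixed $L\ge e$,

$$\mathbb P(|W|>L\Gamma)\le\frac C{N\Gamma},\qquad b_N:=N\,\mathbb E\min(W^2,1)=o(1/\ln N). \tag{3}$$

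Indeed, the probability equals $(N\Gamma)^{-1}\int_{w>L}w^{-2}m_N(dw)$. Also $b_N=\int\Gamma\min(1,(\Gamma w)^{-2})\,m_N(dw)$, and for $w\ge e$ this integrand is at most $\ln w/(w\ln(1/\Gamma))$.

The spectral measure of site 1 has mean $V_1$ and variance $|h|^2$, which tends to zero in probability by (3). We may therefore replace $P_I$ by $1_I(V_1)$ in $R(t)$, with an error $o(1)$ uniform in $t$. Plancherel's formula and the identity $\Gamma|G_{11}|^2=2\operatorname{Im}G_{11}/X$ then give, for fixed $\omega>0$,

$$\int_0^\infty e^{-\omega t}R(t/\Gamma)\,dt=\int dE\ \mathbb E\Big[\frac{1_I(V_1)\operatorname{Im}G_{11}}{\pi X}\Big]+o(1). \tag{4}$$

For heavy tails, $\operatorname{Re}\Sigma$ can be much larger than $\Gamma$. We only need it to be small compared with the bandwidth.

**Lemma 1.** *Let $1/N\le\eta\le1$, $Y(H)=\operatorname{Tr}|G|/(N\ln N)$ and $\delta_N=(b_N\ln N)^{1/2}$. There is $C_1$ such that, for every size $n\le N$,*

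$$\mathbb EY\le C,\qquad \mathbb P(Y>C_1)\le Ce^{-cN\eta},\qquad |Y(H)-Y(H')|\le \frac2{N\eta},$$

$$\mathbb P\big(|\Sigma|>\delta_N\mid H'\big)\le\delta_N\big(1+Y(H')\big).$$

*Proof.* The third bound follows from interlacing, since $\lambda\mapsto|\lambda-z|^{-1}$ has total variation $2/\eta$.

Put $y(H)=N^{-1}\operatorname{Tr}\operatorname{Im}G$. By (1), (2) and the symmetry between sites,

$$s\,\mathbb P(y(H)\ge s)\le\mathbb E\big[\operatorname{Im}G_{11};\ y(H')\ge s-\tfrac1{N\eta}\big]\le\pi\|\rho\|_\infty\,\mathbb P\big(y(H)\ge s-\tfrac2{N\eta}\big).$$

Iteration gives $\mathbb P(y\ge2\pi\|\rho\|_\infty+1)\le2^{-\lfloor N\eta/2\rfloor}$. The first two bounds follow from this, from (1), and from

$$\operatorname{Tr}|G(E+i\eta)|\le N+4\sum_{j\ge0:\ 2^j\eta\le2}\operatorname{Tr}\operatorname{Im}G(E+i2^j\eta).$$

Finally, $|\Sigma|\le\langle h,|G'|h\rangle$. Some entry of $h$ exceeds 1 in modulus with probability at most $b_N$. After such entries are set to zero, the quadratic form has conditional mean at most $b_N\ln N\cdot Y(H')$. Markov's inequality finishes the proof. ∎

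## 3. Averaging over one site

Fix a cutoff $L\ge e$ with $m(\{L\})=0$ and $m([0,L])>0$. Define

$$\varphi_\tau(a)=\mathbb E\big[1-e^{-2\tau W^2a/\Gamma};\ |W|\le L\Gamma\big],\qquad \Phi_H(\tau)=\sum_y\varphi_\tau(\operatorname{Im}G_{yy}).$$

A superscript $\infty$ will mean that the cutoff is omitted. The function $\varphi_\tau(a)$ is increasing and concave in each variable, and vanishes when either variable does. Since $\varphi_\tau'\le2\tau m_N([0,L])/N$, (2) gives

$$|\Phi_H(\tau)-\Phi_{H'}(\tau)|\le\frac{C\tau}{N\eta}. \tag{5}$$

We first average over the hopping $h$. The next lemma justifies dropping the off-diagonal entries of $G'$ from $X$ whenever $N\eta\gg\tau$.

**Lemma 2.** *Let $\Phi=\Phi_{H'}(\tau)$, $\Phi^\infty=\Phi^\infty_{H'}(\tau)$ and $\epsilon=\mathbb P(|W|>L\Gamma)+8\tau m_N([0,L])/(N\eta)$. For every $H'$,*

$$\max\big(1-\Phi^\infty,\ e^{-\Phi^\infty}-2\epsilon\Phi^\infty\big)\le\mathbb E\big[e^{-\tau(X-\omega)}\mid H'\big]\le e^{-(1-\epsilon)\Phi}.$$

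*Proof.* We linearize the quadratic form by a Gaussian field, a device used for stable laws in [13]. Let $\theta$ be a centred Gaussian vector with covariance $4\tau\operatorname{Im}G'/\Gamma$, and put $\chi(x)=\mathbb E\cos xW$. Then

$$\mathbb E\big[e^{-\tau(X-\omega)}\mid H'\big]=\mathbb E_\theta\prod_y\chi(\theta_y).$$

Split $1-\chi=f+f_>$ according to whether $|W|\le L\Gamma$. Then $\sum_y\mathbb Ef(\theta_y)=\Phi$ and $\sum_y\mathbb E(1-\chi(\theta_y))=\Phi^\infty$. Put

$$v=\mathbb E[W^2;|W|\le L\Gamma],\qquad \pi_0=\mathbb P(|W|>L\Gamma),\qquad \sigma=\frac{4\tau m_N([0,L])}{N\eta}.$$

Thus $v\|\operatorname{Cov}\theta\|\le\sigma$, $f(x)\le vx^2/2$, $f_>\le2\pi_0$ and $\epsilon=\pi_0+2\sigma$. A Gaussian integration shows that $\mathbb E[\theta_y^2(1-\cos a\theta_y)]\le3\,\mathbb E\theta_y^2\ \mathbb E[1-\cos a\theta_y]$ for all real $a$. Hence

$$\mathbb Ef(\theta_y)^2\le\tfrac32\sigma\,\mathbb Ef(\theta_y). \tag{6}$$

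For the lower bounds, use $|\prod a_y-\prod a'_y|\le\sum|a_y-a'_y|$ for factors of modulus at most one. Comparison with $a'_y=1$ gives $1-\Phi^\infty$. Comparison with $a'_y=e^{\chi(\theta_y)-1}$ costs at most $\sum_y\mathbb E(f^2+f_>^2)(\theta_y)\le2\epsilon\Phi^\infty$. Jensen's inequality then gives the second lower bound.

For the upper bound, use $|\chi|\le e^{-(1-\chi^2)/2}$. With $\tilde W$ an independent copy of $W$, this gives $|\prod_y\chi(\theta_y)|\le e^{-S}$, where

$$S=\frac14\sum_y\mathbb E_{W,\tilde W}\big[|1-e^{i\theta_y(W-\tilde W)}|^2;\ |W|,|\tilde W|\le L\Gamma\big]=\sum_y\Big((1-\pi_0)f-\frac{f^2}2\Big)(\theta_y).$$

By (6), $\mathbb ES\ge(1-\pi_0-\frac34\sigma)\Phi$. The first expression for $S$ shows that $\sqrt S$ is $\sqrt{v/2}$-Lipschitz in $\theta$. As a function of a standard Gaussian vector, $S$ therefore satisfies $|\nabla S|^2\le2\sigma S$.

We now use Herbst's argument [15]. Apply the Gaussian logarithmic Sobolev inequality $\operatorname{Ent}(g^2)\le2\mathbb E|\nabla g|^2$ to $g=e^{-\lambda S/2}$. For $\mathcal L(\lambda)=-\ln\mathbb Ee^{-\lambda S}$ it gives $\mathcal L\le\lambda(1+\sigma\lambda)\mathcal L'$. So $(1+\sigma\lambda)\mathcal L/\lambda$ is nondecreasing, and $\mathcal L(1)\ge\mathbb ES/(1+\sigma)\ge(1-\epsilon)\Phi$. ∎

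Next we average over the on-site energy. The substitution $V_1=E+\operatorname{Re}\Sigma+\Gamma y$ gives exactly

$$N\,\mathbb E_{V_1}\varphi_\tau(\operatorname{Im}G_{11})=\int_{[0,L]}\frac{m_N(dw)}{w^2}\int dy\ \rho(E+\operatorname{Re}\Sigma+\Gamma y)\Big[1-e^{-\frac{\tau w^2X}{y^2+X^2/4}}\Big]. \tag{7}$$

The same formula holds without the cutoff. The branching process comes from the following identity, whose kernel is positive.

**Lemma 3.** *Let*

$$F(\tau,w,X)=\frac1{w^2}\int_{\mathbb R}\Big[1-e^{-\frac{\tau w^2X}{y^2+X^2/4}}\Big]dy,\qquad F(\tau,0,X)=2\pi\tau .$$

*Then $2J_1(\xi)^2/\xi$ is a probability density on $(0,\infty)$, and*

$$F(\tau,w,X)=2\pi\tau\int_0^\infty\Big(1-e^{-X\xi^2/(4w^2\tau)}\Big)\frac{2J_1(\xi)^2}\xi\,d\xi\ \asymp\ \min\Big(\tau,\frac{\sqrt{\tau X}}w\Big).$$

*Proof.* Put $a=4\tau w^2/X$. Expanding the exponential gives

$$\frac F{2\pi\tau}=\frac1{\pi a}\int_{\mathbb R}\big(1-e^{-a/(1+v^2)}\big)dv=\sum_{j\ge0}\binom{2j}j\frac{(-a/4)^j}{(j+1)!}.$$

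The middle expression is of order $\min(1,a^{-1/2})$. On the other hand,

$$J_1(\xi)^2=-\sum_{j\ge1}\binom{2j}j\frac{(-\xi^2/4)^j}{(j-1)!\,(j+1)!}.$$

Termwise integration gives $\int_0^\infty e^{-\xi^2/a}\,2J_1(\xi)^2\,d\xi/\xi=1-F/(2\pi\tau)$. Letting $a\to\infty$ gives the normalization. ∎

As a first consequence, the width is not much larger than $\Gamma$.

**Lemma 4.** *For all $E$, all $\eta>0$ and all sizes $n\le N$, we have $\mathbb E\sqrt X\le C(1+\sqrt\omega)$.*

*Proof.* Let $X_n$ be the width at size $n$, and put $M_n=\mathbb E\sqrt{X_n}$. By Lemma 2, (7) and Lemma 3,

$$\mathbb E\big[1-e^{-\tau(X_n-\omega)}\big]\le\mathbb E\Phi^\infty_{H'}(\tau)\le C\int m_N(dw)\ \mathbb E\min\Big(\tau,\frac{\sqrt{\tau X_{n-1}}}w\Big). \tag{8}$$

We use the formula

$$\int_0^\infty(1-e^{-\tau x})\,\tau^{-3/2}d\tau=2\sqrt{\pi x}, \tag{9}$$

in which the range $\tau>1$ contributes at most 2. For $y=\sqrt{X_{n-1}}/w$,

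$$\int_0^1\min(\tau,y\sqrt\tau)\,\tau^{-3/2}d\tau\le\min\big(2,\ 2y+2y\ln_+(1/y)\big).$$

For $w\ge e$, the second entry of the minimum is at most $C(1+\sqrt{X_{n-1}})\ln w/w$. Use this bound for $w>L_0$ and the bound 2 for $w\le L_0$. If $L_0$ is large, (A) gives $M_n\le\sqrt\omega+C+\frac12M_{n-1}$. Since $M_1=\sqrt\omega$, the lemma follows. ∎

## 4. A balance inequality

Lower bounds on the width require control of the random sum $\Phi_H$. The next lemma shows that such a sum is unlikely to lie below the value predicted for it by adding one site. It is in the spirit of Stein's method for concentration [16].

**Lemma 5.** *Fix $z$ and a bounded function $\varphi\ge0$. Let $U$ be a function of matrices, invariant under relabelling of sites, with $|U(H)-U(H')|\le\Delta$. Suppose that for some $a,\delta,r>0$:*

1. *$U(H)\le r$ implies $\sum_y\varphi(\operatorname{Im}G_{yy})\le a$;*
2. *$U(H')\le r$ implies $N\,\mathbb E[\varphi(\operatorname{Im}G_{11})\mid H']\ge(1+\delta)a$.*

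*Then $\mathbb P(U(H)\le0)\le(1+\delta)^{-\lfloor r/2\Delta\rfloor}$.*

*Proof.* For $s+2\Delta\le r$, the symmetry between sites gives

$$\begin{aligned}a\,\mathbb P(U(H)\le s+2\Delta)&\ge N\,\mathbb E[\varphi(\operatorname{Im}G_{11});\ U(H)\le s+2\Delta]\\&\ge N\,\mathbb E[\varphi(\operatorname{Im}G_{11});\ U(H')\le s+\Delta]\\&\ge(1+\delta)\,a\,\mathbb P(U(H)\le s).\end{aligned}$$

Iterate this inequality, starting from $s=0$. ∎

## 5. The mini-bands

We now show that the width remains of order $\Gamma$ when $\eta$ is lowered to the level spacing. The mechanism is the logarithmically divergent count of resonances known from the Bethe lattice [17].

**Proposition 6.** *Let $I$ be as in Theorem 3. Uniformly in $E\in I$, $1/N\le\eta\le\Gamma$ and $1\le\lambda\le N^c$,*

$$\mathbb P(X\le1/\lambda)\le Ce^{-c\lambda^{1/4}}.$$

*Proof.* **Step 1: small widths are amplified.** Let $1\le\tau\le1/\Gamma$ and suppose $|\Sigma|\le\delta_N$. Restrict (7) to $|y|\le\max(X,\sqrt{\tau X})$. In this range $\Gamma y=o(1)$, so $\rho\ge c$. For $w\le L$ we have $w^{-2}(1-e^{-w^2a})\ge c\min(a,1)$. Therefore (7) is at least

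$$c\min(\tau,\sqrt{\tau X})\ge c\sqrt\tau\,\sqrt{X\wedge1}.$$

By (9),

$$4\sqrt{X\wedge1}\ge\int_1^\infty(1-e^{-sX})\,s^{-3/2}ds. \tag{10}$$

For a constant $M\ge4$, put

$$Z(H)=\int_1^M\Phi_H(s)\,s^{-3/2}ds,\qquad \zeta=M^{-1/2}.$$

Concavity gives $\Phi_H(s)\ge s\Phi_H(M)/M$ on $[1,M]$, and hence $\Phi_H(M)\le Z/\zeta$. It follows that

$$\int_1^M\min(\Phi_H(s),1)\,s^{-3/2}ds\ge\min(Z,\zeta).$$

Choose $K_0$ so that $\epsilon\le1/2$ in Lemma 2 whenever $N\eta\ge K_0\tau$. If $N\eta\ge K_0M$, that lemma gives $\mathbb E[1-e^{-sX}\mid H']\ge\frac13\min(\Phi_{H'}(s),1)$ for $s\le M$. Combining these bounds with Lemma 1, we find on the event $Y(H')\le C_1+1$ that

$$N\,\mathbb E[\varphi_\tau(\operatorname{Im}G_{11})\mid H']\ge c_0\sqrt\tau\,\big(\min(Z(H'),\zeta)-o(1)\big). \tag{11}$$

The constant $c_0$ does not depend on $M$. If $\eta\ge\Gamma/2$, then $X\ge1$, and (11) holds with $\zeta$ in place of the minimum.

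Fix $M$ with $c_0\ln M\ge16$. After integration against $\tau^{-3/2}d\tau$ over $[1,M]$, the prefactor in (11) is then at least 16.

**Step 2: $Z$ stays above $\zeta$.** Apply Lemma 5 to $\varphi=\int_1^M\varphi_s\,s^{-3/2}ds$, with

$$U=\max(Z-\zeta,\ \zeta/2-Z,\ Y-C_1),\qquad r=\zeta/4,\quad a=5\zeta/4,\quad\delta=1.$$

The second hypothesis follows from (11). By (5) and Lemma 1 we may take $\Delta=C/(N\eta)$. Together with the tail bound on $Y$, this gives

$$\mathbb P(\zeta/2\le Z\le\zeta)\le Ce^{-cN\eta}.$$

For $\eta\ge\Gamma/2$ the entry $\zeta/2-Z$ can be omitted from $U$, so that $\mathbb P(Z\le\zeta)\le Ce^{-cN\eta}$.

Halving $\eta$ reduces each $\operatorname{Im}G_{yy}$ by at most a factor of two. By concavity the same holds for $Z$. So $Z$ cannot pass from above $\zeta$ to below $\zeta/2$ in one halving. A union bound over the scales $2^j\eta\le\Gamma$ now gives

$$\mathbb P(Z\le\zeta)\le Ce^{-cN\eta},\qquad K_0M/N\le\eta\le\Gamma. \tag{12}$$

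**Step 3: the tail.** Let $M\le\tau\le N^c$ and $K_0\tau/N\le\eta\le\Gamma$. Put $c_1=c_0\zeta/16$. Apply Lemma 5 to $\varphi_\tau$, with

$$U=\max\big(\Phi_H(\tau)/\sqrt\tau-c_1,\ \zeta-Z,\ Y-C_1\big),\quad r=\min(c_1,\zeta/2),\quad a=2c_1\sqrt\tau,\quad\delta=1.$$

The second hypothesis again follows from (11), and now $\Delta\le C/\sqrt\tau$. With (12) and Lemma 1 we obtain $\mathbb P(\Phi_H(\tau)\le c_1\sqrt\tau)\le Ce^{-c\sqrt\tau}$. Lemma 2 and (5) then give

$$\mathbb P(X\le1/\tau)\le e\,\mathbb Ee^{-\tau X}\le Ce^{-c\sqrt\tau}.$$

It remains to treat $1/N\le\eta<\eta':=K_0\tau/N$. The spectral representation of $\Sigma$ shows that $X/\eta$ is nonincreasing in $\eta$. Hence $X(\eta)\ge X(\eta')/(K_0\tau)$. Taking $\lambda=K_0\tau^2$ proves the proposition, with bounded $\lambda$ covered by the constant $C$. ∎

## 6. $R(t)$ at times of order $1/\Gamma$

This section proves Theorem 1. Fix $\omega>0$ and a continuity point $E$ of $\rho$ with $\rho(E)>0$. Consider the branching process for the measure $\rho(E)m$. The lifetimes of the children of an individual with lifetime $\tau$ have intensity

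$$k(\tau,ds)=2\pi\rho(E)\,\tau\Big[m(\{0\})\,\delta_\infty(ds)+\frac{ds}s\int_{w>0}J_1(2w\sqrt{\tau s})^2\,m(dw)\Big]. \tag{13}$$

The part of $k$ on $(0,\infty)$ is symmetric with respect to $\langle f,g\rangle=\int_0^\infty fg\,ds/s^2$. For $u:(0,\infty)\to[0,1]$, extended by $u(\infty)=1$, define

$$Ku(\tau)=\int k(\tau,ds)\,u(s),\qquad Qu(\tau)=1-e^{-\omega\tau-Ku(\tau)}.$$

Define $K_L$ and $Q_L$ by restricting $m$ to $[0,L]$. The kernel of $K_L$ has finite mass for each $\tau$.

By the exponential formula for Poisson processes, $u_\omega(\tau)=1-\mathbf E_\tau e^{-\omega T}$ solves $u_\omega=Qu_\omega$. The iterates $Q_L^j0$ correspond to families truncated in generation and in $w$. They therefore increase to $u_\omega$ as $j,L\to\infty$.

**Proposition 7.** *For every $\tau>0$, we have $\mathbb Ee^{-\tau X}\to\mathbf E_\tau e^{-\omega T}$.*

*Proof.* Suppose $|\Sigma|\le\delta_N$. For each fixed $a>0$, the range $\Gamma|y|>a$ contributes at most $C\tau\Gamma X/a=o(1)$ to (7). So the density in (7) may be replaced by $\rho(E)$. We may also replace $m_N$ by $m$, because $F$ is equicontinuous in $w\in[0,L]$ for $X\ge\omega$. Without any condition on $\Sigma$, (7) is at most $C\tau$. Lemmas 1 and 3 thus give, uniformly in the size,

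$$N\,\mathbb E[\varphi_\tau(\operatorname{Im}G_{11})\mid H']=K_Lu^{H'}(\tau)+o(1)\,(1+Y(H')), \tag{14}$$

where $u^{H'}(s)=1-\mathbb E[e^{-sX}\mid H']$. Let $u^{(n)}(s)=1-\mathbb Ee^{-sX_n}$.

*Lower bound.* Put $v_H(s)=1-e^{-\omega s-\Phi_H(s)}$. By (5), $|v_H-v_{H'}|=o(1)$ uniformly in $s$ and $H$. By Lemma 2, $u^{H'}(s)\ge v_{H'}(s)-o(1)$ for each $s$, with a deterministic error.

For $0<a_1<a_2$, apply Lemma 5 to $\varphi_\tau$, with

$$U=\max\big(\Phi_H(\tau)-a_1,\ a_2-K_Lv_H(\tau),\ Y-C_1\big),\qquad r=\min\Big(1,\frac{a_2-a_1}4\Big),\quad a=a_1+r.$$

By (14), the second hypothesis holds with $\delta=r/a$. Since $\Delta=o(1)$,

$$\mathbb P\big(\Phi_H(\tau)\le a_1,\ K_Lv_H(\tau)\ge a_2\big)\to0.$$

The quantity $K_Lv_H(\tau)$ is bounded. Finitely many choices of $(a_1,a_2)$ therefore show that $(K_Lv_H-\Phi_H)_+(\tau)\to0$ in probability. Hence $\mathbb E(Q_Lv_H-v_H)_+(\tau)\to0$ for every $\tau$.

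Induction on $j$, using monotonicity of $Q_L$ and bounded convergence, gives $\mathbb E(Q_L^j0-v_H)_+(\tau)\to0$. Letting $j,L\to\infty$, we obtain $\liminf_Nu^{(N)}\ge u_\omega$.

*Upper bound.* Put $\bar u=\limsup_N\max_{n\le N}u^{(n)}$. Apply (14) at size $n-1$. Bound the contribution of $w>L$ as in (8), using Lemma 4. This gives

$$\mathbb E\Phi^\infty_{H'}(\tau)\le K_Lu^{(n-1)}(\tau)+C\sqrt\tau\int_{w>L}\frac{m_N(dw)}w+o(1),$$

with $C$ independent of $L$. Insert this in the second lower bound of Lemma 2 and use Jensen's inequality. Letting $N\to\infty$ by the reverse Fatou lemma, and then $L\to\infty$, gives $\bar u\le Q\bar u$.

*Comparison.* We use the symmetry of $k$, as in the theory of inhomogeneous random graphs [18]. Lemma 4 gives $\bar u<1$ and $\bar u(s)\le C\sqrt s$. Together with (9) and Fatou's lemma, it also gives $\int u_\omega\,s^{-3/2}ds<\infty$. Put

$$d=\bar u-u_\omega\ge0,\qquad \ell=-\ln(1-u_\omega)=\omega s+Ku_\omega,$$

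with $d(\infty)=0$. Then $\ell d\le\ell e^{-\ell}\le1$ everywhere, and $\ell d\le C\sqrt s\,u_\omega$ near zero. Hence $\langle\ell,d\rangle<\infty$.

The inequality $\bar u\le Q\bar u$ says that $1-\bar u\ge(1-u_\omega)e^{-Kd}$. Thus $d\le(1-u_\omega)Kd$, and

$$\langle\ell,d\rangle\le\Big\langle\frac{u_\omega}{1-u_\omega},d\Big\rangle\le\langle u_\omega,Kd\rangle\le\langle Ku_\omega,d\rangle=\langle\ell,d\rangle-\omega\langle s,d\rangle.$$

So $d=0$ almost everywhere. Then $Kd=0$, and $d=0$ everywhere. ∎

*Proof of Theorem 1.* By Proposition 7 and Lemma 4, $X$ converges in law to a variable $X_\omega\ge\omega$ with

$$\mathbb Ee^{-\tau X_\omega}=\mathbf E_\tau e^{-\omega T},\qquad\mathbb E\sqrt{X_\omega}\le C(1+\sqrt\omega). \tag{15}$$

Lemma 3 then gives

$$Ku_\omega(\tau)=\rho(E)\int m(dw)\ \mathbb EF(\tau,w,X_\omega). \tag{16}$$

By Lemma 1, for almost every $E$ the bounded quantity $\pi^{-1}\mathbb E_{V_1}[1_I(V_1)\operatorname{Im}G_{11}]$ converges in probability to $1_I(E)\rho(E)$. Its integral over $E$ equals $\int_I\rho$. By Scheffé's lemma, the convergence holds in $L^1(dE\otimes\mathbb P)$. Since $1/X\le1/\omega$, the right side of (4) converges to

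$$\int_I\rho(E)\,\mathbb EX_\omega^{-1}\,dE=\int_I\rho(E)\int_0^\infty\mathbf E_\tau e^{-\omega T}\,d\tau\,dE. \tag{17}$$

To pass from Laplace transforms to functions, write $R(t/\Gamma)=\int e^{ity}\nu_N(dy)$. Here $\nu_N$ is a symmetric positive measure whose mass tends to $\int_I\rho$. The left side of (4), multiplied by $\omega$, equals $\int\omega^2(\omega^2+y^2)^{-1}\nu_N(dy)$.

By (15), (16) and dominated convergence, $Ku_\omega(s/\omega)\to0$ as $\omega\to\infty$. Therefore

$$\omega\,\mathbb EX_\omega^{-1}=\int_0^\infty e^{-s-Ku_\omega(s/\omega)}ds\to1.$$

So the measures $\nu_N$ are tight. It follows that $R(t/\Gamma)$ converges locally uniformly to the continuous function with Laplace transform (17).

Finally, let $m$ be any admissible measure and take $\Gamma=N^{D-1}$. Form $m_N$ by moving the mass of $m$ below $(N\Gamma)^{-1/3}$ to that point. Give $|W|/\Gamma$ the law $m_N(dw)/(N\Gamma w^2)$ on $w>0$. Its total mass is $o(1)$, and the remaining mass is put at zero. Then (A) holds.

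For $\rho=1_{[0,1]}$ and $I=\mathbb R$, the limit just obtained is a continuous density $r_m$ with the stated properties. For general $\rho$ and $I$, the formula in Theorem 1 follows from (17) and uniqueness of the Laplace transform. ∎

## 7. The decay at long times

This section proves Theorem 2. By the last construction we may use (13), (15) and (16) with $\rho(E)=1$.

**The size of $\Theta$.** Put $a_\omega=\mathbb E\sqrt{X_\omega\wedge1}>0$. For $\omega\le1$, (15), (16) and Lemma 3 give

$$c\,a_\omega\Psi\le Ku_\omega\le C\Psi .$$

Since $\Psi(s)\ge\Psi(1)\sqrt s$ for $s\ge1$, (10) yields

$$4a_\omega\ge\int_1^\infty\big(1-e^{-ca_\omega\sqrt s}\big)s^{-3/2}ds\ge c'a_\omega\ln(1/a_\omega).$$

Thus $a_\omega\ge c$. As $\omega\downarrow0$, the function $u_\omega$ decreases to $u_0=1-e^{-\Theta}$. Dominated convergence gives

$$\Theta=Ku_0\asymp\Psi. \tag{18}$$

As a limit of the functions $-\ln\mathbb Ee^{-\tau X_\omega}$, the function $\Theta$ is increasing, concave and subadditive.

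**Lower bound on the tail.** Since $T\ge\tau$,

$$\int_t^\infty r_m\ge\int_t^{t+1}e^{-\Theta(\tau)}d\tau\ge e^{-\Theta(t)-\Theta(1)}. \tag{19}$$

**Upper bound on the tail.** The probability that every child of the ancestor founds a family of finite total lifetime is $e^{-Ku_0(\tau)}$. By (18) this equals $\mathbf P_\tau(T<\infty)$, so the two events agree almost surely. Conditioned on $T<\infty$, the family is therefore a Poisson branching process with kernel $k(\tau,ds)e^{-\Theta(s)}$.

Fix $\beta\in(0,1/2)$ and put $g(s)=\min\big(\nu s,(1-2\beta)\Theta(s)\big)$. We claim that, for small enough $\nu>0$ and all $\tau$,

$$\int k(\tau,ds)\,e^{-\Theta(s)}\big(e^{g(s)+\beta\Theta(s)}-1\big)\le\beta\Theta(\tau). \tag{20}$$

With $y=e^{-\Theta(s)}$, the integrand equals

$$\beta(1-y)-\big[\beta+(1-\beta)y-y^{1-\beta}\big]+y^{1-\beta}(e^{g}-1).$$

At $s=\infty$ we read $y=0$ and set the last term to zero. The three terms are treated as follows.

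- The first integrates to $\beta\Theta(\tau)$, by (18).
- The bracket is nonnegative, and is at least a positive constant for $s\ge1$. The large-argument behaviour of $J_1$ gives $\int_x^\infty2J_1(\xi)^2d\xi/\xi\asymp\min(1,1/x)$. Hence $k(\tau,[1,\infty])\asymp\Psi(\tau)$, and the bracket integrates to at least $c\Psi(\tau)$.
- The last is at most $\nu se^{-\beta\Theta(s)}\le C\nu(1-e^{-s})$. By Lemma 3 with $X=1$, its integral is at most $C\nu\Psi(\tau)$.

This proves (20). The function $g$ is subadditive, so $g(T)\le\sum_ig(\tau_i)$, where the sum runs over all lifetimes in the family. Induction over generations, using (20), gives

$$\mathbf E_\tau\big[e^{g(T)}\mid T<\infty\big]\le e^{g(\tau)+\beta\Theta(\tau)}. \tag{21}$$

Consequently

$$e^{g(t)}\int_t^\infty r_m\le\int_0^\infty e^{-\beta\Theta(\tau)}d\tau<\infty.$$

For $t\ge1$ we have $g(t)\ge c\Psi(t)$. With (19), this proves (a). If $m(\{0\})=0$, then $\Psi(t)=o(t)$, so $g(t)=(1-2\beta)\Theta(t)$ for large $t$. Letting $\beta\to0$ proves (b).

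**Power laws.** Let $m(dw)=b\mu w^{1-\mu}dw$ and $\alpha=\mu/2$. The Weber–Schafheitlin integral [19] reads

$$\int_0^\infty x^{1-\mu}J_1(x)^2dx=\frac{\Gamma_{\rm E}(\mu-1)\Gamma_{\rm E}(2-\alpha)}{2^{\mu-1}\Gamma_{\rm E}(\alpha)^2\Gamma_{\rm E}(1+\alpha)}.$$

It gives $k(\tau,ds)=B\tau^\alpha s^{\alpha-2}ds$, with $B=2\pi b\,\Gamma_{\rm E}(\mu-1)\Gamma_{\rm E}(2-\alpha)/\Gamma_{\rm E}(\alpha)^3$. By (18), $\Theta(\tau)=(x\tau)^\alpha$ for some $x>0$, and

$$x^{\mu-1}=B\int_0^\infty s^{\alpha-2}(1-e^{-s^\alpha})\,ds=B\,\frac{\Gamma_{\rm E}(2-1/\alpha)}{1-\alpha}.$$

Thus $x=x_\mu$.

It remains to pass from the tail integral to $r_m$ itself. Conditioned on being finite, $T$ has the law of $T_\tau=\tau+S(\tau^\alpha)$. Here $S$ is the driftless subordinator with Lévy measure

$$\Pi(dy)=B\int_0^\infty s^{\alpha-2}\,\mathbf P_s(T\in dy)\,ds,\qquad y<\infty.$$

Let $\tau_t=\inf\{\tau:T_\tau\ge t\}$. Since $T_\tau$ increases at rate at least one, $\int_t^{t+\delta}r_m\le\delta\,\mathbb Ee^{-\Theta(\tau_t)}$ for every $\delta>0$. Also

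$$\int_t^\infty r_m=\mathbb E\int_{\tau_t}^\infty e^{-\Theta(\tau)}d\tau\ge e^{-\Theta(1)}\,\mathbb Ee^{-\Theta(\tau_t)}.$$

Hence $r_m(t)\le C\int_t^\infty r_m$, and (b) gives the required upper bound.

For the lower bound, $T\ge s$ implies $\Pi(dy)\ge By^{\alpha-2}r_m(y)\,dy$. Since $r_m(0)=1$, the characteristic function of $S(1)$ at $\theta$ is $O(e^{-c|\theta|^{1-\alpha}})$. By (21), $S(1)$ has finite variance.

For i.i.d. variables with finite variance and an integrable characteristic function, the densities of the normalized sums converge uniformly to the Gaussian density [20]. Apply this to $S(\lfloor v\rfloor)$ and add the independent remainder. For large $v$, the density of $S(v)$ is then at least $cv^{-1/2}$ within distance $\sqrt v$ of its mean.

The values $\tau\in[t/2,t]$ with $|t-\tau-\tau^\alpha\mathbb ES(1)|\le\tau^{\alpha/2}$ fill a length at least $ct^{\alpha/2}$. Integrating over them gives $r_m(t)\ge ce^{-\Theta(t)}$ for large $t$. This proves (c). ∎

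## 8. The fractal dimension and the saturation of $R(t)$

This section proves Theorem 3. The spectrum is almost surely simple, because the discriminant is a nonzero polynomial in the $V_x$.

For real $E$, put $\Omega(E)=1+\partial_E\Sigma(E)$. An eigenvalue with $\psi_n(1)\ne0$ solves $V_1=E_n+\Sigma(E_n)$, and $|\psi_n(1)|^2=1/\Omega(E_n)$. Changing variables from $V_1$ to $E$ gives the standard spectral averaging formula

$$\mathbb E\sum_n|\psi_n(1)|^2f(E_n)=\int dE\ \mathbb E\big[\rho(E+\Sigma(E))\,f(E)\big]. \tag{22}$$

It holds for any random function $f\ge0$ that does not depend on $V_1$.

Take $X$ at $\eta=1/N$, and let $d_E$ be the distance from $E$ to the spectrum of $H'$. Comparing spectral sums term by term gives

$$\frac{N\Gamma X}2\le\Omega(E)\le\Big(1+\frac1{(Nd_E)^2}\Big)\frac{N\Gamma X}2,\qquad|\Sigma(E)-\Sigma(E+i/N)|\le\frac{\Omega(E)}N. \tag{23}$$

**Part (a).** By (22), (23) and Proposition 6, the expected number of pairs $(n,x)$ with $E_n\in I$ and $|\psi_n(x)|^2>\lambda/(N\Gamma)$ is at most $CN^2e^{-c\lambda^{1/4}}$. Take $\lambda=C\ln^4N$ with $C$ large.

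**Part (b).** By (22), the quantity to be estimated equals

$$\int_I\mathbb E\big[\rho(E+\Sigma(E))\,\Omega(E)^{1-q}\big]dE.$$

For $1/N\le\eta\le\Gamma$ we have $1/X\le N$. Proposition 6 therefore bounds every fixed moment of $1/X$. With (23), this gives the upper bound.

For the lower bound, (1) implies $\mathbb P(Nd_E<\delta)\le C\delta$, and Lemma 4 shows that $X$ is tight. By (23) and Lemma 1, with probability at least $1/2$ we have both $\Omega(E)\le CN\Gamma$ and $\Sigma(E)=o(1)$. On this event $\rho(E+\Sigma(E))\ge c$.

**Part (c).** With $\eta=1/t$, the time average equals

$$\mathbb E\sum_{E_n,E_{n'}\in I}|\psi_n(1)|^2|\psi_{n'}(1)|^2\frac{\eta^2}{\eta^2+(E_n-E_{n'})^2}.$$

The sum over $n'$ is at most $\eta\operatorname{Im}G_{11}(E_n+i\eta)\le2\eta/(\Gamma X)$. By (22) and Proposition 6, the average is at most $C\eta/\Gamma$ for $1/N\le\eta\le\Gamma$. It decreases with $t$, so it is at most $C/(N\Gamma)$ for $t\ge N$.

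As $t\to\infty$, the average decreases to the $q=2$ moment in (b). It is therefore always at least $c/(N\Gamma)$. Theorem 1 gives $R\ge c$ on $[0,c/\Gamma]$, so it is also at least $c/(\Gamma t)$. ∎

## 9. Gaussian, Lévy, log-normal and sparse hopping

**Finite variance.** Let $W=\lambda N^{-\gamma/2}W_0$, where $W_0$ is a fixed symmetric variable of unit variance and $1<\gamma<2$. Then (A) holds with $\Gamma=N^{1-\gamma}$ and $m=\lambda^2\delta_0$. Every child has infinite lifetime, so $r_{\rho m}(t)=e^{-2\pi\rho\lambda^2t}$. This is the law found in [2].

**Lévy hopping.** Let $W=N^{-\gamma/\mu}W_0$, where $W_0$ is symmetric, $\mathbb P(|W_0|>y)\sim y^{-\mu}$ and $1<\gamma<\mu<2$. Take $\Gamma=N^{-(\gamma-1)/(\mu-1)}$. Then $N\Gamma\,\mathbb P(|W|>w\Gamma)$ converges to $w^{-\mu}$ and is bounded by $Cw^{-\mu}$. So (A) holds with $m(dw)=\mu w^{1-\mu}dw$, and

$$D_q=\frac{\mu-\gamma}{\mu-1}\quad(q>1),\qquad\kappa=\frac\mu2 .$$

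Here $D_q$ is defined by writing the moment in Theorem 3(b) as $N^{(1-q)D_q+o(1)}$. This confirms the value of $D$ in [4] and the absence of multifractality argued in [8]. Theorem 3(a) excludes, in the bulk, the smaller value $D_\infty=2-2\gamma/\mu$ proposed in [4].

The exponent $\kappa$ is the one found in [7], and $x_\mu$ with $b=\rho(E)$ corresponds to the scale $\Gamma_0$ of that paper. Numerical inversion there suggested a coefficient of $(\Gamma_0t)^{\mu/2}$ different from one. Theorem 2(c) shows that the asymptotic coefficient is exactly one.

**Log-normal hopping.** Let $W$ have a random sign, and let $\ln|W|$ be Gaussian with mean $-\frac\gamma2\ln N$ and variance $\frac{p\gamma}2\ln N$. Suppose that $0<p<1$ and $\max(2,4p)<\gamma<4/(2-p)$.

Let $\Gamma$ be the larger root of $N\Gamma\,\mathbb P(|W|>\Gamma)=1$. Then $\Gamma=N^{-a+o(1)}$, where $a$ is the smaller root of $1-a=(\gamma/2-a)^2/(p\gamma)$. The logarithmic slope $-\mu_N$ of the tail at $\Gamma$ satisfies $\mu_N\to\mu=(\gamma-2a)/(p\gamma)$. Explicitly,

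$$\mu=1+\sqrt{1-\frac{2(\gamma-2)}{p\gamma}}\in(1,2),\qquad D=\frac{p\gamma\mu^2}4\in(0,1).$$

Gaussian tail asymptotics give $N\Gamma\,\mathbb P(|W|>w\Gamma)\to w^{-\mu}$. Log-concavity of the Gaussian tail bounds this quantity by $w^{-\mu_N}$ for all $w>0$. So (A) holds with the same $m$ as for Lévy hopping, and again $\kappa=\mu/2$.

For $p<1/2$ and $1/(1-p)<\gamma<2$, take instead $\Gamma=N\,\mathbb EW^2$. Then $m=\delta_0$ and $D=2-\gamma(1-p)$, and the decay is exponential.

**Sparse hopping.** Let $d=N^{1-D}$ and $g>0$. Let $W=\pm g/d$ with probability $d/(2N)$ each, and $W=0$ otherwise. This is an Anderson model on an Erdős–Rényi graph with random signs. Here $\Gamma=1/d$ and $m=g^2\delta_g$. However small the fixed $g$ is, the bulk eigenstates have dimension $D$. The tail integral of $r_m$ has the smallest possible stretch exponent, $1/2$.

## 10. Conclusions and Discussion

For the ensembles satisfying (A), the classification proposed in [2] has an explicit form. The width $\Gamma$ fixes the fractal dimension and the saturation value of $R$. The measure $m$ fixes the shape of the decay, through a classical branching process. The link between the two descriptions is the identity (15), which exchanges the Laplace variables of the level width and of the total lifetime.

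The branching picture also explains the slow decay. When $m$ has no atom at zero, the bound (19) is sharp on the logarithmic scale. The tail is then accounted for by one long-lived ancestor whose family has finite total lifetime.

Stretched exponentials were associated in [2] with Cantor-like mini-bands. Here they occur although the local spectrum is not concentrated on a thin subset of the mini-band. Indeed, $\operatorname{Im}G_{11}\le2/(\Gamma X)$, so by Proposition 6 all moments of $\Gamma\operatorname{Im}G_{11}$ stay bounded in the bulk down to the level spacing.

Several questions are not settled here. Theorem 2 takes $N\to\infty$ before $\Gamma t\to\infty$. At longer times, Theorem 3 controls only time averages and does not resolve the correlation hole. Assumption (A) also excludes marginal ensembles, such as Cauchy hopping and the tricritical log-normal point associated with random regular graphs in [6]. In those cases many scales of hopping contribute at once, and the finite bandwidth should enter the kernel (13).
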